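\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\softmax}{softmax}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Pointers and Paths: A Counterexample and a Short Repair
for the Tropical Limit of Self-Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We show that the main theorem of Alpay and Senturk
(arXiv:2601.09775), the identity
$\lim_{\beta\to\infty}\softmax(\beta A)V=A\otimes V$ with $\otimes$ the
max-plus product, is false. It therefore has no proof at full strength,
simpler or otherwise. It fails for almost every input, and with two or more
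tokens no additive correction depending only on $A$ restores it. We prove two
replacements from one short lemma. The left side is the mean of the values at
the highest-scoring keys. The right side is the limit of a modified head that
uses $A_{ij}+v_j$ both as the score and as the quantity averaged. Both
statements hold for all real $A$ and $V$, ties included. Stacking $L$ modified
heads performs $L$ Bellman--Ford updates with error at most $L(\log n)/\beta$
on $n$ tokens.
\end{abstract}

\section{Introduction}

A Transformer attention head \cite{Vaswani2017} averages values
$V=(v_1,\dots,v_n)^\top\in\R^n$ with weights obtained from a score matrix
$A\in\R^{n\times n}$ by a row-wise softmax. As the inverse temperature $\beta$
grows, sums of exponentials are governed by their largest terms, which is the
starting point of idempotent analysis \cite{Litvinov2007}. On this basis,
Alpay and Senturk \cite[Theorem~1]{Alpay2026} assert that, for all $A$, $V$
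and $i$,
\begin{equation}\label{eq:claim}
\lim_{\beta\to\infty}\bigl(\softmax(\beta A)\,V\bigr)_i
\overset{?}{=}\max_j\,\{A_{ij}+v_j\}.
\end{equation}
One token is enough to refute this. For $A=(1)$ and $V=(0)$, the left side is
$0$ and the right side is $1$. The failure persists when each row has a unique
maximum equal to zero. Take
\begin{equation}\label{eq:example}
A=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad
V=\begin{pmatrix}0\\2\end{pmatrix}.
\end{equation}
The first output is $2/(1+e^{\beta})\to0$, whereas $\max\{0+0,\,-1+2\}=1$.

Our contribution is to determine how \eqref{eq:claim} fails and to give a short
proof of a true statement for each of its two sides. The ingredients are known.
The true limit is \emph{saturated}, or \emph{average-hard}, attention
\cite{Merrill2022,Yang2024}, and its tie-free case is an intermediate step in
\cite{Alpay2026} itself. Our repair applies the Boltzmann operator of
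reinforcement learning \cite{Asadi2017}. Its $(\log n)/\beta$ error bound, and
the idea of propagating that error through the exact Bellman operator, appear
in Pan et al.\ \cite{Pan2019}. The closest work on attention is by Su and Liu
\cite{Su2026}, who distinguish the limit with fixed values from a tropical
limit with exponentiated values. Related architectures exponentiate the values
\cite{Duvvuri2025}, let the values tilt the attention weights \cite{Lu2026}, or
use max-plus operations directly \cite{Hashemi2025}.

\section{Preliminaries}

\begin{definition}[Tropical Products and Softmax Averages]
For $A\in\R^{n\times n}$ and $V\in\R^n$, the \emph{tropical product} is
$(A\otimes V)_i=\max_j\{A_{ij}+v_j\}$. Applying it $L$ times gives
\[
(A^{\otimes L}\otimes V)_i=\max_{j_0,\dots,j_{L-1}}
\{A_{ij_{L-1}}+\dots+A_{j_1j_0}+v_{j_0}\}.
\]
This is the Bellman--Ford recurrence \cite{Bellman1958} for the heaviest walk
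of exactly $L$ edges ending at $i$, where the edge $j\to i$ has weight $A_{ij}$
and starting at $j$ contributes $v_j$. For $x,u\in\R^n$ and $\beta>0$, the
\emph{softmax average} of $u$ with scores $x$ is
\[
E_\beta(x;u)=\frac{\sum_j e^{\beta x_j}u_j}{\sum_j e^{\beta x_j}}.
\]
\end{definition}

\begin{lemma}[Concentration on the Maximizers]\label{lem:main}
Let $x,u\in\R^n$, $M=\max_jx_j$ and $J=\{j:x_j=M\}$. Then
\[
\lim_{\beta\to\infty}E_\beta(x;u)=\frac1{|J|}\sum_{j\in J}u_j,
\qquad\text{and}\qquad
0\le M-E_\beta(x;x)\le\frac{\log n}{\beta}\quad(\beta>0).
\]
\end{lemma}

\begin{proof}
Put $g_j=M-x_j\ge0$. The weights of the average are $p_j=e^{-\beta g_j}/Z$,
where $Z=\sum_je^{-\beta g_j}\ge1$. The term $e^{-\beta g_j}$ equals $1$ for
$j\in J$ and tends to $0$ otherwise, which gives the limit. Next,
$D=M-E_\beta(x;x)=\sum_jp_jg_j$ is nonnegative, and convexity of the
exponential gives $e^{\beta D}\le\sum_jp_je^{\beta g_j}=n/Z\le n$.
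\end{proof}

\section{Hard and Tropical Limits of Self-Attention}

Let $A_{ij}=\langle q_i,k_j\rangle$ be the scores of queries $q_i$ against keys
$k_j$, and let $A_i\in\R^n$ be the $i$-th row of $A$. Every real matrix arises
in this way: take $q_i=A_i$ and let $k_j$ be the $j$-th standard basis vector.
We compare the standard head with a modified one:
\[
y_i(\beta)=\bigl(\softmax(\beta A)V\bigr)_i=E_\beta(A_i;V),
\qquad
B_\beta(V)_i=E_\beta(A_i+V;\,A_i+V).
\]
Let $J_i$ be the set of indices at which $A_i$ attains its maximum $m_i$.
Define the matrix $H$ by $H_{ij}=1/|J_i|$ for $j\in J_i$ and $H_{ij}=0$
otherwise. As in \cite{Alpay2026}, the values are scalars. Vector values are
treated one coordinate at a time, with one modified head per coordinate.

\begin{theorem}[Corrected Limits of Self-Attention]\label{thm:main}
For every $A\in\R^{n\times n}$ and $V\in\R^n$,
\[
\lim_{\beta\to\infty}\softmax(\beta A)\,V=HV,
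\qquad
\lim_{\beta\to\infty}B_\beta(V)=A\otimes V.
\]
Moreover, $0\le(A\otimes V)_i-B_\beta(V)_i\le(\log n)/\beta$ for all $i$ and
all $\beta>0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $(x,u)=(A_i,V)$, and then with $x=u=A_i+V$.
\end{proof}

The modified head can be computed by dot-product attention in one extra
dimension, followed by an inner product. Use $(q_i,1)$ as the query and
$(k_j,v_j)$ as both key and value. The scores are then $A_{ij}+v_j$, and by
linearity the output vector $o_i$ satisfies
$\langle(q_i,1),o_i\rangle=B_\beta(V)_i$. This last inner product is not part
of a standard attention layer. The next result shows that some change to the
head is unavoidable.

\begin{corollary}[Extent of the Failure]\label{cor:failure}
Fix a row $i$. Identity \eqref{eq:claim} holds in that row exactly when
$\Delta_i(A,V)=(A\otimes V)_i-(HV)_i$ vanishes. This difference has the
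following properties.
\begin{enumerate}
\item[(a)] $\Delta_i\ge m_i$, with equality if and only if every $j\in J_i$
also maximizes $A_{ij}+v_j$.
\item[(b)] The set of pairs $(A,V)$ with $\Delta_i=0$ has Lebesgue measure
zero.
\item[(c)] If $n\ge2$, then $\sup_V\Delta_i(A,V)=\infty$ for every $A$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main}.

(a) The number $m_i+(HV)_i$ is the mean of $A_{ij}+v_j$ over $j\in J_i$. Each
of these terms is at most $(A\otimes V)_i$, so their mean reaches that bound
exactly when all of them do.

(b) Adding $c$ to every entry of row $i$ leaves $H$ unchanged and adds $c$ to
$\Delta_i$. Each line in this direction therefore meets the Borel set
$\{\Delta_i=0\}$ in exactly one point, and Fubini's theorem applies.

(c) Row $i$ of $H$ sums to $1$, so $H_{ir}\le1/2$ for some $r$. Set $v_r=t>0$
and all other values to $0$. Then $\Delta_i\ge A_{ir}+t-t/2$, which tends to
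infinity with $t$.
\end{proof}

Part (a) locates the errors in the argument of \cite{Alpay2026}. That argument
reaches the limit $v_{j^*}$, which is correct when $J_i=\{j^*\}$. It then
rewrites $v_{j^*}$ as $(A\otimes V)_i-m_i$. This step requires the maximizer of
$A_{ij}$ also to maximize $A_{ij}+v_j$, which fails in \eqref{eq:example}.
Finally it discards $m_i$, which fails in the one-token example. By part (c),
neither restoring $m_i$ nor adding any other function of $A$ repairs the
identity for $n\ge2$.

\begin{corollary}[Multi-Layer Pointers and Paths]\label{cor:layers}
Let $L\ge1$ layers share the matrix $A$.
\begin{enumerate}
\item[(a)] Standard layers satisfy
$\lim_{\beta\to\infty}\softmax(\beta A)^LV=H^LV$. If each row $i$ has a unique
maximizer $\pi(i)$, then $(H^LV)_i=v_{\pi^L(i)}$.
\item[(b)] The $L$-fold iterate $B_\beta^L$ of the modified head satisfies, for
all $i$ and all $\beta>0$,
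\[
0\le(A^{\otimes L}\otimes V)_i-B_\beta^L(V)_i\le\frac{L\log n}{\beta}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Theorem~\ref{thm:main}, applied to the basis vectors, gives
$\softmax(\beta A)\to H$, and matrix multiplication is continuous. With unique
maximizers, $(HW)_i=W_{\pi(i)}$ for every vector $W$. Iterating gives the
formula.

(b) Write $T(W)=A\otimes W$ and $\varepsilon=(\log n)/\beta$, and read
inequalities and scalar shifts coordinatewise. The map $T$ preserves order and
satisfies $T(W-c)=T(W)-c$ for scalars $c$. Suppose that $W=B_\beta^\ell(V)$
satisfies $T^\ell(V)-\ell\varepsilon\le W\le T^\ell(V)$, as it does for
$\ell=0$. Theorem~\ref{thm:main} then gives
\[
T^{\ell+1}(V)-(\ell+1)\varepsilon\le T(W)-\varepsilon\le B_\beta(W)
\le T(W)\le T^{\ell+1}(V),
\]
which completes the induction.
\end{proof}

The two stacks differ on the graph that \cite{Alpay2026} uses as an
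illustration, redrawn in Figure~\ref{fig:graph}. To obtain a real matrix, set
$A_{00}=0$ and give every other undrawn edge the weight $-1$. Each row then has
its unique maximum in column $0$, so in the limit two standard layers return
$v_0$ at token $3$. For $V=0$ this output is $0$. On the other hand,
$A\otimes V=(0,4,6,5)^\top$, and hence
\[
(A^{\otimes2}\otimes V)_3=\max\{5+0,\;4+4,\;1+6,\;-1+5\}=8.
\]
Thus the multi-layer formula \cite[Corollary~1]{Alpay2026}, which equates these
two numbers, is also false.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
  tok/.style={circle,draw,thick,minimum size=8mm}]
\node[tok] (a) at (0,0) {0};
\node[tok] (b) at (3,1.4) {1};
\node[tok] (c) at (3,-1.4) {2};
\node[tok] (d) at (6,0) {3};
\draw[->,ultra thick,orange] (a) -- node[above] {4} (b);
\draw[->,ultra thick,orange] (b) -- node[above] {4} (d);
\draw[->,gray] (a) -- node[below] {6} (c);
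\draw[->,gray] (c) -- node[below] {1} (d);
\draw[->,very thick,dashed,teal] (a) -- node[above] {5} (d);
\path[->,very thick,dashed,teal] (a) edge[loop left] node {0} (a);
\end{tikzpicture}
\caption{The graph of \cite[Figure~2]{Alpay2026}, with a loop added at token
$0$. In the limit, two standard layers carry $v_0$ to token $3$ along the
dashed walk $0\to0\to3$ and add no weights. For $V=0$, two modified layers
return $8$, the weight of the heaviest two-edge walk $0\to1\to3$.}
\label{fig:graph}
\end{figure}

\section{Discussion}

A Bellman--Ford update selects a predecessor by comparing the sums
$A_{ij}+v_j$, and it passes on the winning sum. Sharp attention with scores $A$
compares only the $A_{ij}$ and passes on only the value. The modified head
changes both of these steps, and its tropical limit then follows from the same
calculation as the standard limit. We do not claim a simpler proof of
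\eqref{eq:claim}, since that statement is false. Each half of
Theorem~\ref{thm:main} keeps its hypotheses and one of its sides, and replaces
the other side.

Su and Liu \cite{Su2026} reach a tropical expression by another route, keeping
the scores and exponentiating the values. In our notation their limit is
\[
\frac1\beta\log E_\beta\bigl(A_i;e^{\beta V}\bigr)
=\frac1\beta\log\frac{\sum_je^{\beta(A_{ij}+v_j)}}{\sum_je^{\beta A_{ij}}}
\longrightarrow(A\otimes V)_i-m_i,
\]
where $e^{\beta V}$ is taken entrywise. It holds because each sum lies between
its largest term and $n$ times that term. This version uses values that depend
on $\beta$ and a logarithmic readout, and it retains the offset $m_i$. The head
$B_\beta$ has no offset, at the price of altered scores and an inner-product
readout.

These results concern attention layers with a prescribed matrix $A$. A full
Transformer also has residual connections, feed-forward blocks and scores
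recomputed at every layer, and nothing here prevents it from implementing
dynamic programming with suitable weights. Letting $\beta\to\infty$ does not by
itself produce that behavior, so the path-finding account of chain-of-thought
reasoning proposed in \cite{Alpay2026} would need a separate argument.

\end{document}
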